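# A Sharp Batch-Size Law for Active Learning with Strictly Proper Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Estimate of Mean Proper Scores (BEMPS) acquires the labels that are expected to improve a strictly proper score the most. Its authors proved convergence, observed that batches can beat single queries, and proposed the joint score improvement as the principled objective for a batch. We ask how large a batch must be for this objective to learn efficiently. With $N$ models, batch size $B$ and target cost $\epsilon$, the logarithmic score needs $1+Ne^{-\epsilon B}$ rounds in the worst case, up to factors polynomial in $B$, $\log N$ and the number of classes. The matching lower bound uses about $B$ classes. For any fixed number of classes, the transition from polynomially to polylogarithmically many rounds occurs at $B=(\log N)/\epsilon$. This is the entire label budget that random sampling needs. The Brier score obeys a different law, which we determine exactly for small batches, and for all batches as $\epsilon\to0$. Adaptive planning within a round changes neither law. Finally, the clustering heuristic used with the Brier score can need $\Omega(N)$ labels at every batch size.

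## I. Introduction

Active learning (AL) aims to train an accurate classifier from few labels. A natural strategy is to fix a measure of predictive quality and request the labels that are expected to improve it the most. Tan, Du and Buntine [1], [2] developed this strategy for strictly proper scoring rules under the name BEMPS. The logarithmic score gives the acquisition function CoreLog, and the Brier score gives CoreMSE.

Their experiments contain a surprise. Small batches outperform single queries, although the single-query learner sees every label before choosing the next. They suggest that the shortness of a one-step lookahead is responsible. They also point out that their acquisition function applies to a whole batch, and regard this as the objective behind good batch selection. Their convergence theorem gives no rate, so it cannot compare batch sizes.

We therefore ask how the label cost of exactly maximising this objective depends on the batch size. The answer is exponential. A batch of $B$ labels can multiply the weight of the true model by about $e^{\epsilon B}$. The improvement that BEMPS can foresee is then about $e^{\epsilon B}/N$. Any distraction that promises slightly more will be preferred, and there is room for about $Ne^{-\epsilon B}$ such distractions.

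Our contributions are as follows, with $B^*=(\log N)/\epsilon$.

1. **A sharp law for CoreLog.** The worst-case number of rounds is $1+Ne^{-\epsilon B}$, up to the factors stated in Theorem III.4. The threshold $B^*$ is sharp even for two classes.
2. **A different law for CoreMSE.** For $B=\beta B^*$ and $\epsilon\to0$, the exponent of $N$ is $1-2\beta$ up to $\beta=1/3$, and then $(1-\beta)^2/(4\beta)$ up to $\beta=1$ (Theorem III.5).
3. **Two general tools.** We bound the gain of a random batch from below for arbitrary models and priors (Theorem III.2). We also construct hard problems for every strictly proper score (Theorem III.3).
4. **Analysis of the clustering heuristic.** Choosing a batch among the individually top-scoring inputs, as the $k$-Means algorithm of [1] does, can lose the whole benefit of batching (Proposition IV.1).

## II. Related Work

**Expected loss reduction:** The approach goes back to Roy and McCallum [3]. Zhao et al. [4] repaired its convergence for classification error, and [1] adapted their argument to proper scores. CoreLog coincides with the expected predictive information gain [5], for which Hu and Mussmann [6] give a batch algorithm. BALD [7] instead maximises the information about the model.

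**Guarantees for myopic methods:** The closest lower bound is due to Golovin, Krause and Ray [8]. When the task is to find the equivalence class of a hypothesis, one-step information gain and value of information can cost $\Omega(N/\log N)$ times the optimum. Their example lures the learner into a sequential search, and our decoys borrow this idea. Mussmann [9] obtained a tight approximation ratio for one-step AL in linear regression. Tosh, Tec and Tansey [10] proved label bounds for a different, diameter-based objective. To our knowledge, no previous work determines how the worst-case cost of BEMPS depends on batch size or planning horizon.

**Soft covering:** Our exponents have the form $\max_{0\le s\le1}\{s\log N-B\Lambda(s)\}$. This form also describes how well $N$ random codewords simulate a product distribution in relative entropy [11], [12]. The converses in those papers assume independent codewords. Here the codewords are the predictions of the models at random inputs, and they can be arbitrarily dependent. Theorem III.2 handles this case. We also use three standard devices: keeping the diagonal of a squared Gram matrix, as in the Welch bound [13]; exponential tilting, as in [12]; and a Pinsker-type inequality of Gilardoni [14].

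## III. Batch Size and Mean Proper Scores

We first define the model. We then prove the two general bounds and specialise them to CoreLog and CoreMSE.

### A. Expected Loss Reduction in Rounds

A *problem* consists of a finite input set with distribution $\mu$, $K$ classes, at most $N\ge2$ models $p_\theta(y|x)$, and a prior $\pi$. The true model $\theta^*$ is drawn from $\pi$, and labels are independent given $\theta^*$. As in the convergence theorem of [1], an input may be queried repeatedly. Logarithms are natural.

**Table I: Notation**

| Notation | Description |
|---|---|
| $w$, $w'$ | the posterior before and after acquiring labels |
| $p_w$ | the predictive distribution $\sum_\theta w_\theta p_\theta$ |
| $\lVert f\rVert^2$ | $\sum_y f(y)^2$, averaged over $x\sim\mu$ if $f$ depends on $x$ |
| $KL$ | relative entropy, averaged in the same way |
| $\mathbb E_\theta$, $\mathbb P_\theta$ | expectation and probability given $\theta^*=\theta$ |
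| $B^*$ | $(\log N)/\epsilon$ |

A strictly proper score corresponds to a strictly convex function $G$ on the simplex [15], which we take to be continuous. The BEMPS cost is
$$Q_G(w)=\mathbb E_{x\sim\mu}\Big[\sum_\theta w_\theta G(p_\theta(\cdot|x))-G(p_w(\cdot|x))\Big].$$
In particular,
$$Q_{\rm MSE}(w)=\sum_\theta w_\theta\|p_\theta-p_w\|^2,\qquad Q_{\rm Log}(w)=\sum_\theta w_\theta KL(p_\theta\|p_w).$$
For probability vectors we will use the standard inequalities
$$\|p-q\|^2\le\tfrac12\|p-q\|_1^2\le KL(p\|q)\le\sum_y\frac{(p(y)-q(y))^2}{q(y)}.\tag{1}$$
They give $Q_{\rm MSE}\le Q_{\rm Log}\le\log K$.

A *plan* makes $B$ queries, each of which may depend on the previous answers. A *batch* is a plan that fixes its inputs in advance. The *gain* of a plan is $Q_G(w)-\mathbb EQ_G(w')$. In each round, batch BEMPS executes a batch of maximum gain, and lookahead BEMPS executes a plan of maximum gain.

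Fix $\epsilon>0$. Let $\tau\ge1$ be the first round after which $Q_G\le\epsilon$. Let $R_G(N,B)$ be the supremum of $\mathbb E\tau$ over all problems with $K$ classes. **All our bounds on $R_G$ hold for both variants and for any tie-breaking.** Implicit constants may depend on $\epsilon$.

Consider either of our two scores. Suppose that every posterior with $Q>\epsilon$ admits a batch of gain at least $g$. Then the cost after round $t\ge1$, plus $gt$, is a supermartingale until time $\tau$. Hence
$$R\le1+(\log K)/g.\tag{2}$$

Random sampling provides the baseline. The entropy of $w$ is at most $\log N$, and a label at a random input lowers it by $Q_{\rm Log}(w)$ in expectation. Random sampling therefore reaches either target after at most $B^*$ labels in expectation. The same familiar argument applies to BALD.

### B. The Gain of a Random Batch

**Lemma III.1 (One random label).** *If $w'$ is obtained from $w$ by labelling one input drawn from $\mu$, then*
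$$\mathbb E\|p_{w'}-p_w\|^2\ge\sum_\theta w_\theta^2\|p_\theta-p_w\|^4 .$$

*Proof.* Put $f_\theta=p_\theta-p_w$, so that $\sum_\theta w_\theta f_\theta=0$. After observing $(x,y)$, Bayes' rule gives
$$p_{w'}-p_w=\frac{1}{p_w(y|x)}\sum_\theta w_\theta f_\theta(x,y)f_\theta .$$
The sum vanishes when $p_w(y|x)=0$, and $p_w(y|x)\le1$. Therefore
$$\mathbb E\|p_{w'}-p_w\|^2\ge\mathbb E_x\sum_y\Big\|\sum_\theta w_\theta f_\theta(x,y)f_\theta\Big\|^2=\sum_{\theta,\theta'}w_\theta w_{\theta'}\langle f_\theta,f_{\theta'}\rangle^2 .$$
Keep the diagonal terms. ∎

Now regard the current posterior as the prior $\pi$, discard models of weight zero, and put $q=p_\pi$. Draw $x_1,\dots,x_B$ independently from $\mu$. Let $q_k$ be the predictive distribution after the first $k$ labels. The average gains of this batch are
$$\Gamma_{\rm MSE}=\mathbb E\|q_B-q\|^2,\qquad\Gamma_{\rm Log}=\mathbb E\,KL(q_B\|q).$$
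The best batch gains at least as much. Define
$$L_\theta=\prod_{i<B}\frac{p_\theta(y_i|x_i)}{q(y_i|x_i)},\qquad F_\theta=\mathbb E_\theta\min\{1,\pi_\theta L_\theta\}.$$
The quantity $F_\theta$ involves only $\theta$ and $q$. The next theorem shows that dependence among the models cannot cancel these individual contributions.

**Theorem III.2 (Gain of a random batch).** *Let $0<\delta\le1$, and let $A$ be a set of models with $\|p_\theta-q\|\ge\delta$. Then*
$$\sum_{\theta\in A}\pi_\theta F_\theta\le48\,(B+\delta^{-4})\,\Gamma_{\rm Log}.$$

*Proof.* Write $\Gamma=\Gamma_{\rm Log}$, and let $w$ be the posterior after $B-1$ labels. The sequence $(q_k)$ is a martingale. By (1) and orthogonality of its increments,
$$\mathbb E\|q_{B-1}-q\|^2+\mathbb E\|q_B-q_{B-1}\|^2\le\Gamma.\tag{3}$$
Given the first $B-1$ labels, $\theta^*$ has law $w$. Lemma III.1 therefore gives
$$\mathbb E\big[w_{\theta^*}\|p_{\theta^*}-q_{B-1}\|^4\big]\le\Gamma.\tag{4}$$

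Next consider
$$\bar L=\sum_\theta\pi_\theta L_\theta=\prod_{i<B}\frac{q_{i-1}(y_i|x_i)}{q(y_i|x_i)}.$$
By convexity, $\mathbb E\,KL(q_k\|q)$ is nondecreasing in $k$. Hence $\mathbb E\log\bar L\le B\Gamma$.

The variable $\bar L$ is the density of these $B-1$ observations with respect to independent draws from $\mu(x)q(y|x)$. The function $u\log u-u+1$ is nonnegative, and it is at least $u/e$ for $u\ge e$. Integrating it at $u=\bar L$ under the independent law gives
$$\mathbb P(\bar L>e)\le e\,\mathbb E\log\bar L\le eB\Gamma.\tag{5}$$

Suppose that $\theta^*\in A$, $\bar L\le e$ and $\|q_{B-1}-q\|\le\delta/2$. Then
$$\pi_{\theta^*}L_{\theta^*}=\bar L\,w_{\theta^*}\le16e\,\delta^{-4}\,w_{\theta^*}\|p_{\theta^*}-q_{B-1}\|^4 .$$
If either of the last two conditions fails, bound $\min\{1,\pi_{\theta^*}L_{\theta^*}\}$ by $1$. Equations (3)–(5) and Markov's inequality give
$$\sum_{\theta\in A}\pi_\theta F_\theta\le(16e\,\delta^{-4}+eB+4\delta^{-2})\Gamma.\qquad∎$$

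### C. Hard Problems for Strictly Proper Scores

Let $q$ be a probability vector with positive entries. Let $\nu$ be a random probability vector with finitely many values and mean $q$. Let $D\ge0$ be $G$ minus a supporting affine function at $q$. Define
$$d_t=\mathbb E\,D(q+t(\nu-q)),\qquad r=\max_{\nu,y}\frac{\nu(y)}{q(y)},\qquad\Lambda(s)=\max_\nu\log\sum_y\frac{\nu(y)^{1+s}}{q(y)^s}.$$
Note that $\Lambda(s)\ge0$ for $s\ge0$. We may apply what follows to a subset of the classes and leave the others unused.

**Theorem III.3 (Lower bound).** *Suppose that $d_1>\epsilon$ and that $D(p)\le C\|p-q\|^2$ for all $p$. Put $\kappa=(1-\epsilon/d_1)/2$ and $\rho=1/(4rB^2)$. For every $s\in[0,1]$,*
$$R_G(N,B)\ge\frac{\kappa^2d_\rho^2}{1536\,C^2\rho^2B}\;N^se^{-B\Lambda(s)}.$$

*Proof.* Put
$$n=\lfloor N/2\rfloor,\qquad h=\frac{\kappa d_\rho}{32C\rho^2},\qquad a=\frac{8C\,e^{B\Lambda(s)}}{d_\rho(\kappa n)^s},\qquad M=\lfloor h/a\rfloor .$$
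Since $n\ge N/3$, it suffices to prove $R_G\ge h/(2aB)$. This is trivial if $M=0$, so assume $M\ge1$. From $\mathbb E\|\nu-q\|^2\le1$ we get $d_\rho\le C\rho^2$. Hence $h\le\kappa/32$ and $M\le n/256$.

*The problem.* There are $1+M+n\le N$ models:

- one *anchor*, of prior weight $\kappa$;
- $M$ *faint* models, each of weight $a$;
- $n$ *strong* models, which share the remaining weight equally.

An *ordinary* input is a tuple $(\nu_\theta)$ indexed by the faint and strong models. Under $\mu$, its entries are independent copies of $\nu$. At this input the anchor predicts $q$, a strong model predicts $\nu_\theta$, and a faint model predicts $q+\rho(\nu_\theta-q)$.

Each faint model $j$ also has a *decoy* input. Its label is $1$ if $\theta^*=j$, which we call a *hit*, and is $2$ otherwise. For now the decoys have $\mu$-mass zero.

A *state* is the prior conditioned on excluding some faint models. Call the remaining faint models and their decoys *live*. Their common weight is $a'\in[a,2a]$, and their total weight is at most $2h$.

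Put $V(w)=\mathbb E_xD(p_w(\cdot|x))$. Since $Q_G+V$ is linear in $w$, the gain of a plan is $\mathbb EV(w')-V(w)$. Independence of the entries gives
$$V(w)\le C\Big(\sum_{\theta\ \rm strong}w_\theta^2+\rho^2\sum_{j\ \rm faint}w_j^2\Big).\tag{6}$$

*Outcomes without a hit.* Run any plan from a state $w$. On an outcome without a hit, let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to the anchor. Comparing posterior weights with that of the anchor gives $w'_\theta\le\min\{1,\pi_\theta\mathcal L_\theta/\kappa\}$.

Under a strong model there is no hit, and each query multiplies the conditional mean of $\mathcal L_\theta^s$ by at most $e^{\Lambda(s)}$. Using $\min\{1,u\}\le u^s$,
$$\mathbb E\sum_{\theta\ \rm strong}(w'_\theta)^2=\sum_{\theta\ \rm strong}w_\theta\,\mathbb E_\theta w'_\theta\le(\kappa n)^{-s}e^{B\Lambda(s)}.$$
For a faint model, throughout the round and until a hit occurs,
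$$\mathcal L_j\le(1+\rho r)^B\le1+\frac1{2B}.\tag{7}$$
So $w'_j\le2a/\kappa$ when there is no hit. The expected total faint weight is at most $2h$. Thus (6) gives
$$\mathbb E[V(w');\text{no hit}]\le C\Big((\kappa n)^{-s}e^{B\Lambda(s)}+\frac{4\rho^2ah}{\kappa}\Big)=\frac{ad_\rho}4.\tag{8}$$
The same estimate with no queries gives $V(w)\le ad_\rho/4\le hd_1/4$. Every state therefore has
$$Q_G(w)\ge(1-\kappa-h)d_1-hd_1/4>(1-2\kappa)d_1=\epsilon.\tag{9}$$

*Optimal plans.* A hit identifies the model and gives $V(w')=d_\rho$. Suppose that at least $B$ decoys are live. A batch of $B$ distinct live decoys has $\mathbb EV(w')\ge Ba'd_\rho$.

Now take a plan that does not query $B$ distinct live decoys when all its decoy answers are negative. Under the anchor, it reaches its first query of another kind with certainty. It therefore queries at most $B-1$ distinct live decoys. By (7), its probability of a hit is
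$$a'\sum_{j\ \rm live}\mathbb P_j(\text{decoy }j\text{ is queried})\le a'\Big(1+\frac1{2B}\Big)(B-1)\le a'\Big(B-\frac12\Big).$$
Together with (8), this gives $\mathbb EV(w')\le(B-\tfrac14)a'd_\rho$. Such a plan is strictly worse than the batch of decoys.

With probability at least $1-h\ge1/2$, the true model is not faint. BEMPS then queries only decoys for $\lfloor M/B\rfloor$ rounds, and (9) holds after each of them. On this event, $\tau\ge(M+1)/B\ge h/(aB)$.

Finally, there are finitely many states and plans, the comparisons above are strict, and $Q_G$ is linear in $\mu$. We may therefore give every decoy a small positive mass. ∎

The theorem applies to every score. Restricted to two classes, $G$ is a bounded convex function of one variable. It is twice differentiable at some interior point $q$, and a constant $C$ exists there. Take $\nu$ to be a random vertex with mean $q$. Then $R_G=\Omega(N)$ for every fixed $B$ and all sufficiently small $\epsilon$.

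### D. Scoring Functions: CoreLog and CoreMSE

**Theorem III.4 (CoreLog).** *Fix $\epsilon>0$.*

*(a) For all $N$, $B$ and $K$,*
$$R_{\rm Log}\le{\rm poly}(B,K,\log N)\,(1+Ne^{-\epsilon B}).$$

*(b) If $K\ge\max\{B,4e^\epsilon\}$, then*
$$R_{\rm Log}\ge(1+Ne^{-\epsilon B})/{\rm poly}(B,K).$$

*(c) For every fixed $K>e^\epsilon$ and $0<\beta<1$, there is $c>0$ such that $R_{\rm Log}\ge N^c$ for all large $N$ and all $B\le\beta B^*$.*

*Proof.* (a) Use the notation of Section III-B, and suppose $Q_{\rm Log}(\pi)>\epsilon$. Put
$$I_\theta=KL(p_\theta\|q),\qquad\eta=\min\{\epsilon/4,1/B\},\qquad\ell=2\log(N/\eta).$$
We have $p_\theta/q\le1/\pi_\theta$, so $\pi_\theta I_\theta\le\pi_\theta\log(1/\pi_\theta)\le\sqrt{\pi_\theta}$. Models with $\pi_\theta<e^{-\ell}$ therefore contribute at most $\eta$ to the cost. All others have $I_\theta\le\ell$. Hence the models with $\pi_\theta\ge e^{-\ell}$ and $I_\theta\ge\epsilon-2\eta$ have total weight at least $\eta/\ell$. Remove those with $\pi_\theta<\eta/(2\ell N)$. This leaves a set $A$ of weight at least $\eta/(2\ell)$.

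Let $\theta\in A$. Wherever $p_\theta>q$, we have $p_\theta\log(p_\theta/q)\le(\ell+1)(p_\theta-q)$. Therefore
$$\epsilon/2\le I_\theta\le\tfrac12(\ell+1)\sqrt K\,\|p_\theta-q\|.$$
So Theorem III.2 applies with $\delta=\min\{1,\epsilon/((\ell+1)\sqrt K)\}$.

Under $\mathbb P_\theta$, the variable $\log L_\theta-(B-1)I_\theta$ has mean zero and is at most $B\ell$. It is consequently at least $-1$ with probability at least $1/(B\ell+1)$. Since $(B-1)I_\theta-1\ge\epsilon B-\epsilon-3$,
$$F_\theta\ge\frac1{B\ell+1}\min\Big\{1,\frac{\eta\,e^{\epsilon B-\epsilon-3}}{2\ell N}\Big\}.$$
Theorem III.2 gives $\Gamma_{\rm Log}\ge\min\{1,e^{\epsilon B}/N\}/{\rm poly}(B,K,\log N)$. Now apply (2).

(b) Take $q$ uniform, so that $C=K$ by (1). Let $\nu$ be uniform on a uniformly random set of $m=\lfloor Ke^{-\epsilon}\rfloor-1$ classes. Then $d_1=\Lambda(1)=\log(K/m)$, and
$$\epsilon+1/K\le\log(K/m)\le\epsilon+4e^\epsilon/K.$$
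Thus $\kappa\ge1/(2K(\epsilon+1))$ and $B\Lambda(1)\le\epsilon B+4e^\epsilon$. Also $r\le K$, and (1) gives $d_\rho\ge\rho^2(1/m-1/K)\ge\rho^2/K^2$. Apply Theorem III.3 with $s=1$, and recall that $R_{\rm Log}\ge1$.

(c) Take $q$ uniform, and let $\nu$ be a mixture of $q$ and a uniformly random vertex. As the mixing weight varies, $d_1$ runs continuously from $0$ to $\log K$. We can thus arrange $\epsilon<d_1<\epsilon/\beta$. Since $\Lambda(0)=0$ and $\Lambda'(0)=d_1$, some $s\in(0,1]$ has $\beta\Lambda(s)<s\epsilon$. For this $s$,
$$N^se^{-B\Lambda(s)}\ge N^{s-\beta\Lambda(s)/\epsilon},$$
and the exponent is positive. By (1), $d_\rho$ is at least a constant times $\rho^2$. The prefactor in Theorem III.3 is therefore at least $1/{\rm poly}(B)$. ∎

For CoreMSE, define
$$\Lambda_t(s)=\log\frac{(1+t)^{1+s}+(1-t)^{1+s}}2$$
and
$$\psi(\beta)=\max_{0\le s\le1}\{s-s(1+s)\beta\}=\begin{cases}1-2\beta,&0\le\beta\le1/3,\\[2pt](1-\beta)^2/(4\beta),&1/3\le\beta\le1,\\[2pt]0,&\beta\ge1.\end{cases}$$

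**Theorem III.5 (CoreMSE).** *Fix $K\ge2$ and $0<\epsilon<1/2$, and put $t=\sqrt{2\epsilon}$. With constants depending on $K$ and $\epsilon$,*
$$\frac{\max_{0\le s\le1}N^se^{-B\Lambda_t(s)}}{{\rm poly}(B)}\le R_{\rm MSE}\le e^{O(\sqrt B\log2B)}\max_{0\le s\le1}\frac{N^s}{(1+s(1+s)\epsilon)^B}.\tag{10}$$
*In particular, let $B=\lceil\beta B^*\rceil$ for fixed $\beta>0$, and let $N\to\infty$. If $\beta\le1/3$, then*
$$R_{\rm MSE}=N^{1-\beta\log(1+2\epsilon)/\epsilon+o(1)}.$$
*For every $\beta>0$,*
$$N^{\psi((1+2\epsilon)\beta)-o(1)}\le R_{\rm MSE}\le N^{\psi(\beta/(1+2\epsilon))+o(1)}.$$

*Proof. Lower bound.* Take $q=(\frac12,\frac12)$ and $\nu=(\frac{1\pm u}2,\frac{1\mp u}2)$ with a random sign, where $u=t+(1-t)/B$. Then $C=1$, $r\le2$, $d_\rho=\rho^2u^2/2$ and $\kappa=\Omega(1/B)$. Moreover $\Lambda=\Lambda_u\le\Lambda_t+2/B$, because $\partial\Lambda_t(s)/\partial t\le2$. Apply Theorem III.3.

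*Upper bound.* Use the notation of Section III-B, suppose $Q_{\rm MSE}(\pi)>\epsilon$, and put $\eta=\min\{\epsilon/2,1/B\}$. Squared distances are at most $2$. So the models with $\|p_\theta-q\|^2\ge\epsilon-\eta$ have total weight at least $\eta/2$. Removing those with $\pi_\theta<\eta/(4N)$ leaves a set $A$ of weight at least $\eta/4$.

For the analysis only, replace each label by a uniform class with probability $\eta$. This defines a second problem, marked by tildes, with $\tilde p_\theta=(1-\eta)p_\theta+\eta/K$. In this problem,
$$\tilde q_B-\tilde q=(1-\eta)\,\mathbb E[q_B-q\mid\text{inputs and noisy labels}].$$
By (1) and Jensen's inequality,
$$\tilde\Gamma_{\rm Log}\le(K/\eta)\,\Gamma_{\rm MSE}.\tag{11}$$
For $\theta\in A$,
$$\|\tilde p_\theta-\tilde q\|^2\ge\epsilon':=(1-\eta)^2(\epsilon-\eta)\ge\max\{\epsilon/4,\ \epsilon-2/B\}.$$

We need the following inequality for positive probability vectors and $s\in[0,1]$ (see [14]):
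$$\sum_y p(y)^{1+s}q(y)^{-s}\ge1+s(1+s)\|p-q\|^2.\tag{12}$$
To check it, replace $p$ on the left by $p_v=q+v(p-q)$. At $v=0$ the sum equals $1$ and has derivative zero. Its second derivative is
$$s(1+s)\sum_y\frac{(p(y)-q(y))^2}{p_v(y)^{1-s}q(y)^s}\ge s(1+s)\|p-q\|_1^2,$$
by Cauchy–Schwarz and $\sum_y p_v(y)^{1-s}q(y)^s\le1$. Taylor's formula and (1) give (12).

Fix $\theta\in A$. Put $W=\log(\pi_\theta\tilde L_\theta)$ and $\phi(s)=\mathbb E_\theta e^{sW}$. By (12) and independence,
$$\phi(s)\ge\pi_\theta^s\,(1+s(1+s)\epsilon')^{B-1}.$$
Let $s$ minimise $\phi$ on $[0,1]$. Let $\mathbb E_*$ denote expectation under the law tilted by $e^{sW}/\phi(s)$. The observations remain independent under this law, and each adds at most $\log(K/\eta)$ in absolute value to $W$. So the standard deviation of $W$ is at most $\sigma=\sqrt B\log(K/\eta)$.

If $s>0$, minimality gives $\mathbb E_*W\le0$, so $\mathbb E_*W_+\le\sigma$. If $s<1$, it gives $\mathbb E_*W\ge0$, so $\mathbb E_*W_-\le\sigma$. Jensen's inequality now yields
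$$\tilde F_\theta=\phi(s)\,\mathbb E_*e^{-sW_+-(1-s)W_-}\ge\phi(s)e^{-\sigma}.$$
Apply Theorem III.2 to the noisy problem with $\delta=\sqrt\epsilon/2$, and use (11). This gives
$$\Gamma_{\rm MSE}\ge e^{-O(\sqrt B\log2B)}\min_{0\le s\le1}N^{-s}(1+s(1+s)\epsilon)^B.$$
Equation (2) completes the proof of (10).

*Exponents.* The function $s-(\beta/\epsilon)\log(1+s(1+s)\epsilon)$ has derivative at least $1-3\beta$. If $\beta\le1/3$, it is maximised at $s=1$. The two sides of (10) then have the same exponent, because $\Lambda_t(1)=\log(1+2\epsilon)$.

For general $\beta$, the upper bound follows from
$$\log(1+s(1+s)\epsilon)\ge s(1+s)\epsilon/(1+2\epsilon).$$
For the lower bound, use $0\le\binom{1+s}{2k}\le\frac{s(1+s)}{2k(2k-1)}$ to get
$$\Lambda_t(s)\le\sum_{k\ge1}\binom{1+s}{2k}t^{2k}\le s(1+s)\frac{t^2+t^4}2=s(1+s)\epsilon(1+2\epsilon).\qquad∎$$

## IV. Sampling Behaviours of Batch Strategies

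### A. Choice of Batch Size

Table II shows the exponent $\alpha$ in $R=N^{\alpha+o(1)}$. Since $B=O(\log N)$, the number of labels has the same exponent. Each score is measured against its own cost.

**Table II: Worst-case exponents**

| $B/B^*$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| CoreLog, $K=\lceil B^*\rceil$ | $1$ | $3/4$ | $1/2$ | $1/4$ | $0$ |
| CoreMSE, $\epsilon\to0$ | $1$ | $1/2$ | $1/8$ | $1/48$ | $0$ |

The worst-case label count falls exponentially as $B$ approaches $B^*$. Beyond $B^*$, the first batch alone exceeds the budget of random sampling. So the explanation suggested in [1] is valid for the exact objective in the worst case: larger batches help because they look further ahead. However, BEMPS becomes safe only when it looks ahead over the whole budget that random sampling would need.

There is an inexpensive safeguard. Draw one input of every batch from $\mu$. The entropy argument of Section III-A then gives $\mathbb E\tau\le1+B^*$ for either score, however the other inputs are chosen.

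### B. Clustering the Top-Scoring Inputs

The implementation in [1] does not maximise the joint gain. It ranks a pool by single-input gain, retains the top fraction $T$, and selects the batch from that fraction by $k$-Means. We take $\mu$ to be uniform on the pool, which may contain copies of an input.

**Proposition IV.1 (Clustering).** *Fix $0<T<1$ and $0<\epsilon<(1-T)/2$. There is $c>0$ such that, for all large $N$, some two-class problem has the following property. For every $B$, any rule that selects its batches from the top fraction $T$ under CoreMSE uses at least $cN$ labels to reach $Q_{\rm MSE}\le\epsilon$, with probability at least $1/2$.*

*Proof.* Choose a rational $\lambda$ with $T<\lambda<1-2\epsilon$. Use the construction of Theorem III.3 with horizon $1$, $s=1$ and target $\epsilon/(1-\lambda)<1/2$. Take $q=(\frac12,\frac12)$ and $\nu$ a random vertex, so that $d_1=1/2$. Then $a=\Theta(1/N)$ and $M=\Theta(N)$.

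Replicate inputs so that each decoy forms a fraction $\lambda/M$ of the pool, and the ordinary inputs form the rest in equal shares. The new cost is $1-\lambda$ times the original cost plus $\lambda$ times the cost on decoys. By (9), it exceeds $\epsilon$ in every state.

For the original cost, (8) shows that a live decoy gains at least $3ad_\rho/4$ more than any ordinary input. For the cost on decoys, a live decoy has nonnegative gain. An ordinary input gains at most $2\max_j\mathbb E(w'_j)^2\le8a^2/\kappa^2$. Decoys that are not live have gain zero. Hence, for large $N$, live decoys outrank all other inputs.

While at least $TM/\lambda$ decoys are live, the retained fraction consists entirely of them. Unless the true model is faint, every answer is negative and removes at most one live decoy. The rule therefore uses at least $(1-T/\lambda)M$ labels. ∎

At $B=\lceil B^*\rceil$, exact batch CoreMSE needs $N^{o(1)}$ labels on every problem, while the clustering heuristic can still need $\Omega(N)$. This holds whatever representation is used for clustering.

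## V. Conclusion

We determined how the worst-case cost of BEMPS depends on the number of labels that it chooses jointly. For CoreLog the dependence is $1+Ne^{-\epsilon B}$, with a sharp threshold at $(\log N)/\epsilon$. For CoreMSE it follows the soft-covering exponent of a binary symmetric channel, exactly for small batches and in the limit of small $\epsilon$. Adaptivity within a round does not change these laws, and the clustering heuristic does not inherit them.

Two gaps remain. For CoreLog with a fixed number of classes, we have the exact threshold but not the exact exponent below it. For CoreMSE with $B>B^*/3$, our bounds on the exponent differ by $O(\epsilon)$. All results concern exact posteriors and worst-case problems, so they do not establish the cause of the batch effect measured with neural networks in [1].
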